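# ON THE EXISTENCE OF INFEASIBILITY CERTIFICATES AND CONVERGENT METHODS FOR SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous model of Andersen and Ye may leave a convex optimization problem undecided, because both of its indicator variables can tend to zero. We ask whether any method can avoid this when no constraint qualification is assumed. We allow all deterministic or randomized methods that examine the functions locally, one point at a time. For $C^\infty$ problems in three or more variables the answer is no. Neither primal infeasibility nor infeasibility of the Wolfe dual can be characterized by a positive lower limit of the outputs. No such method converges to the optimal value of every solvable problem, and none converges to an optimal solution of every problem with a nonempty compact feasible set. For real-analytic problems, in contrast, a single method using approximate function values performs all four tasks. In a Denjoy–Carleman class, in three or more variables, each task is possible if and only if the class is quasianalytic. We also construct a computable smooth problem whose optimal value is not the limit of any computable sequence.

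**Key words.** convex programming, homogeneous model, infeasibility certificate, faithful convexity, quasianalytic class

**AMS subject classifications.** 90C25, 90C60, 26E10

## 1. Introduction.

A method for convex optimization should either solve the problem or explain why it has no solution. For linear problems this is achieved by the homogeneous model of Goldman and Tucker [11]. It has two extra variables $\tau$ and $\kappa$, exactly one of which is positive at a strictly complementary solution. Along a sequence converging to such a solution, comparing them gives the correct verdict from some iteration on. Andersen and Ye [3] extended the model to monotone complementarity problems. Andersen [2] showed that, under a condition on the gradient of the objective, a positive limit of $\kappa$ can be traced to infeasibility of a convex problem or of its Wolfe dual. In the nonlinear case, however, both variables may tend to zero, and then no verdict is obtained.

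Later work has narrowed this undecided case. For conic problems there are exact certificates [13, 14] and a facial reduction algorithm based on exact solutions of homogeneous models [16]. For general convex functions, Banjac [5] gives an embedding based on perspectives. Ryu, Liu, and Yin [21] analyze splitting methods when strong duality holds but solutions may fail to exist. If a Karush–Kuhn–Tucker pair exists, the proximal method of multipliers converges [20].

On the negative side, the central path and several other particular methods fail to converge on certain smooth problems [8, 9]. The lower bounds we know for whole classes of methods concern a prescribed number of steps or a guaranteed accuracy at termination [6, 15, 22]. They leave open the possibility of one method that is correct in the limit on every smooth convex problem.

We show that no such method exists among those that examine the functions locally, even with randomization and exact derivatives of all orders. Three variables and one constraint suffice. Hence no improved embedding can remove the undecided case for these methods. We also determine how much regularity removes the obstruction: in the Denjoy–Carleman scale, the dividing line is exactly quasianalyticity. The results are qualitative. Our positive method uses exhaustive search, and we claim no rate for it.

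Several ingredients are borrowed. Hiding information from a method is the idea of the resisting oracle [15], and smooth convex functions with a prescribed zero set were constructed in [4]. Forcing a method to change its answer infinitely often is a technique of inductive inference [10, 17]. The positive result uses Rockafellar's faithful convexity [19] and the reduction by implicit equalities and directions of constancy [1, 7]. We show that this reduction can be identified from approximate function values, without knowing a feasible point.

Section 2 states the main theorem and proves its two directions. Section 3 treats methods that solve subproblems exactly, programs that know the problem completely, and problems in two variables.

## 2. Certificates and methods for convex optimization.

We consider

$$\begin{array}{ll}\text{minimize} & c(x)\\ \text{subject to} & a_i(x)\ge 0,\quad i=1,\dots,m,\end{array}\tag{2.1}$$

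where $c$ and the $-a_i$ are convex and differentiable on $R^n$. The feasible set is denoted by $F$ and the optimal value by $p^*$. As in [2], the problem is *dual feasible* if the constraints of its Wolfe dual,

$$\nabla c(x)-\sum_{i=1}^m y_i\nabla a_i(x)=0,\qquad y\ge 0,\tag{2.2}$$

have a solution.

A *local method* draws a random seed and then proceeds in steps. In step $k$ it selects a point, receives the germs of $c,a_1,\dots,a_m$ there, and emits an output $Y^k$, which is a number or a point. The selected points and the outputs are arbitrary functions of the seed and the germs received so far. Thus two problems whose functions agree near the first $k$ points give the same first $k$ outputs and the same next point. We require only that points and outputs be jointly measurable in the seed and the problem, where functions carry the topology of uniform convergence on bounded sets.

A *finite-precision method* is a deterministic Turing machine that may request function values at rational points to any positive tolerance. It must work for all answers within the tolerance. By rounding exact values, it becomes a local method.

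A method with real outputs *signals* if

$$\liminf_{k\to\infty}Y^k>0.$$

A property *has a certificate* if some method signals with probability one on the problems that have the property, and with probability zero on the others. This is the role of $\kappa$ in the homogeneous model. A yes-or-no verdict that is eventually correct gives a certificate. The lower limit is essential: a signal that merely recurs could be emitted each time a larger ball is found to miss $F$.

Let $M_0=1,M_1,M_2,\dots$ be positive numbers with $M_k^2\le M_{k-1}M_{k+1}$. The *Denjoy–Carleman class* $C^M$ consists of the $C^\infty$ functions $f$ such that on each compact set

$$|\partial^\alpha f|\le AB^{|\alpha|}M_{|\alpha|}\quad\forall\alpha$$

for some constants $A$ and $B$. It is *quasianalytic* if

$$\sum_{k\ge1}M_{k-1}/M_k=\infty.\tag{2.3}$$

The choice $M_k=k!$ gives the real-analytic functions. The Gevrey classes $M_k=(k!)^s$, $s>1$, violate (2.3).

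We use the Denjoy–Carleman theorem [12, Theorems 1.3.5 and 1.3.8] in the following form. If (2.3) holds, then a $C^M$ function on $R$ that vanishes on an interval vanishes identically. If (2.3) fails, then there is a nonnegative $C^M$ function on $R$ with compact support and integral one.

**THEOREM 2.1.** *Let $n\ge3$ and $m\ge1$, and consider the problems* (2.1) *whose functions belong to $C^M$. The following are equivalent.*

(a) *The class $C^M$ is quasianalytic.*

(b) *Primal infeasibility has a certificate.*

(c) *Dual infeasibility has a certificate.*

(d) *Some method converges with probability one to $p^*$ on every problem that has an optimal solution.*

(e) *Some method converges with probability one to an optimal solution on every problem with a nonempty compact feasible set.*

*This holds whether "method" means local method or finite-precision method.*

### 2.1. The nonquasianalytic case.

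Throughout this subsection (2.3) is assumed to fail. Define

$$\|f\|_M=|f(0)|+\sup_{|\alpha|\ge1}\ \sup_{x}\ |\partial^\alpha f(x)|/M_{|\alpha|}.$$

The functions of finite norm form a Banach space contained in $C^M$. Convergence in this space implies locally uniform convergence of the functions and all their derivatives.

The plan is to place the feasible set in a hyperplane that the method never hits, and to let each germ off that hyperplane reveal only finitely many of the inequalities defining the set.

Fix a countable alphabet. Suppose that to every finite word $w$, including the empty word, is attached a nonempty polyhedron $C_w\subseteq R^{n-1}$ containing no line, with $C_{w'}\subseteq C_w$ whenever $w'$ extends $w$. For an infinite word $\sigma$, let $C_\sigma$ be the intersection of the $C_w$ over its prefixes.

For an infinite binary word $\omega$, let $t_\omega=\sum_{i\ge1}\omega_i2^{-i}$. Let $T_j$ be the closed interval of length $2^{-j}$ with left endpoint $\sum_{i\le j}\omega_i2^{-i}$. Put

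$$P_j=C_{\sigma_1\dots\sigma_j}\times T_j,\qquad U_j=\{x:\ \|x\|_\infty<j,\ \operatorname{dist}(x_n,T_j)>1/j\},$$

with $U_0=\emptyset$. The open sets $U_j$ increase, and their union is $\{x: x_n\ne t_\omega\}$.

**LEMMA 2.2.** *For every $(\sigma,\omega)$ there are nonnegative convex functions $g_0,g_1,\dots$ and $g=g_{\sigma,\omega}$ of finite norm such that*

(i) *$g_j$ depends only on the first $j$ letters of $\sigma$ and $\omega$, and its zero set is $P_j$;*

(ii) *$\|g-g_j\|_M\le2^{-j}$, and $g=g_j$ on $U_j$;*

(iii) *the zero set of $g$ is $C_\sigma\times\{t_\omega\}$.*

*Proof.* We first pass to a smaller class. The numbers $r_k=M_{k-1}/M_k$ are nonincreasing and summable. Choose $\delta_j>0$ with $\sum_k\min(r_k,\delta_j)\le2^{-j}$, and put $r'_k=\sum_{j\ge1}\min(r_k,\delta_j)$. Then $r'_k$ is nonincreasing and summable, and $r'_k/r_k\to\infty$. Hence $M'_k=1/(r'_1\cdots r'_k)$ defines a nonquasianalytic class, and

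$$B^kM'_k/M_k\to0\quad\text{for every }B>0.\tag{2.4}$$

Call $f$ *tame* if there are $A,B$ such that $|\partial^\alpha f|\le AB^{|\alpha|}M'_{|\alpha|}$ everywhere for all $|\alpha|\ge1$. By (2.4), tame functions have finite norm.

Take $u\ge0$ in $C^{M'}$ with compact support and integral one, translated so that the least point of its support is $0$. Let $s_1,s_2,\dots$ enumerate the positive rationals, and define $\phi$ by

$$\phi''(s)=\sum_{i\ge1}2^{-i}u(s-s_i),\qquad\phi(0)=\phi'(0)=0.$$

Then $\phi$ is convex and vanishes on $(-\infty,0]$, while $\phi>0$ and $\phi''>0$ on $(0,\infty)$. It is tame because $0\le\phi'\le1$ and $M'_{k-2}\le(r'_1)^2M'_k$.

Write $P_j=\{x:\ell_i(x)\le0\ \forall i\}$ with finitely many affine functions $\ell_i$. Their gradients span $R^n$, since $P_j$ is nonempty and contains no line. The function

$$\psi_j(x)=\sum_{i,i'}\sum_{k\ge1}2^{-k}\phi\big(\ell_i(x)+\ell_{i'}(x)/k\big)$$

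is tame, convex, and nonnegative, and its zero set is $P_j$. If $\ell_i(x)>0$, then for large $k$ we have $\ell_i(x)+\ell_{i'}(x)/k>0$ for every $i'$. The corresponding vectors $\nabla\ell_i+\nabla\ell_{i'}/k$ span $R^n$. Therefore $\nabla^2\psi_j$ is positive definite outside $P_j$.

Let $g_0=\psi_0$. Suppose that $g_j$ has been constructed and that its Hessian is positive definite outside $P_j$. The closure of $U_j$ is compact and misses $P_j$. Convolve the indicator of a slightly larger union of boxes with a narrow product of rescaled copies of $u$. This gives a tame function $\beta_j$ with $0\le\beta_j\le1$, equal to $1$ on $U_j$, whose support is compact and misses $P_j$. Set

$$g_{j+1}=g_j+\varepsilon_j(1-\beta_j)\psi_{j+1}.\tag{2.5}$$

The added function is tame, by the Leibniz rule and $M'_iM'_{k-i}\le M'_k$. Choose $\varepsilon_j>0$ so small that it has norm at most $2^{-j-1}$ and that $\nabla^2g_{j+1}$ is positive definite on the support of $\beta_j$. The latter is possible by compactness.

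Off that support, $g_{j+1}=g_j+\varepsilon_j\psi_{j+1}$. Thus $g_{j+1}$ is convex, with positive definite Hessian outside $P_{j+1}$. Moreover, $g_{j+1}\ge g_j$, and since $\beta_j=0$ on $P_j$, the zero set of $g_{j+1}$ is $P_{j+1}$. All choices can be made to depend only on the first $j+1$ letters of $\sigma$ and $\omega$.

Let $g=\lim g_j$. Part (ii) follows from (2.5) because the $U_j$ increase. Since the $g_j$ increase, the zero set of $g$ is $\bigcap_jP_j$, which proves (iii). □

A family of random sequences $Y^k(\sigma)$, defined on one probability space, is called *stable* if for all $\sigma$, $K$, and $\eta>0$ there is a prefix of $\sigma$ such that

$$\Pr\big[\,Y^k(\sigma')=Y^k(\sigma)\text{ for all }k\le K\,\big]>1-\eta$$

for every $\sigma'$ with that prefix.

**LEMMA 2.3.** *Apply a local method to a problem in which $c=g_{\sigma,\omega}$ or $a_1=-g_{\sigma,\omega}$, the other functions being fixed. Let the letters of $\omega$ be fair coin tosses, independent of each other and of the seed. Then the outputs form a stable family.*

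*Proof.* By Lemma 2.2, $g_{\sigma,\omega}$ is continuous in $(\sigma,\omega)$, so the events below are measurable.

Fix $\sigma$ and the seed. Suppose that, for some $\omega$, the $k$th selected point is the first one in the hyperplane $x_n=t_\omega$. The earlier points lie in some $U_j$. Hence the same $k$th point is selected when $g$ is replaced by $g_j$. As $\omega$ and $j$ vary, only countably many functions $g_j$ occur. Thus $t_\omega$, and therefore $\omega$, belongs to a countable set.

By Fubini's theorem, with probability one no selected point lies in the hyperplane. Consequently, for $j$ large, the first $K$ points lie in $U_j$ with probability greater than $1-\eta$. On this event, Lemma 2.2 shows that the first $K$ outputs are the same for all $\sigma'$ sharing the first $j$ letters of $\sigma$. □

The next lemma says that a stable family cannot reliably settle on a value between the lower and upper limits of $\sigma$.

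**LEMMA 2.4.** *Let $q\ge5$ be an integer and $N=q^q$. Let $Z^k(\sigma)$ be a stable family of integer sequences over the alphabet $\{1,\dots,N\}$. Then for some $\sigma$ the probability that $Z^k(\sigma)$ is eventually constant, with value in*

$$[\,\liminf_j\sigma_j,\ \limsup_j\sigma_j\,],\tag{2.6}$$

*is less than $4/q$.*

*Proof.* Suppose that the probability is at least $4/q$ for every $\sigma$. Say that a sequence *oscillates* if it is not eventually constant. We prove the following claim for $h=0,\dots,q$.

*For every block $I$ of $q^h$ consecutive letters, every finite word can be continued by letters of $I$ to an infinite word for which the probability of oscillation is at least $h/q$.*

The case $h=0$ is trivial, and the case $h=q$ contradicts our supposition. Assume the claim for some $h<q$, and let $|I|=q^{h+1}$.

Let a finite word $w$ and an index $K$ be given. Continue $w$ in any way within $I$ to an infinite word $\sigma^0$, and split $I$ into $q$ blocks of size $q^h$. One of these blocks, $I'$, contains $Z^K(\sigma^0)$ with probability at most $1/q$. By stability, $\sigma^0$ has a prefix $w^0$ extending $w$ such that

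$$\Pr[Z^K(\sigma)\in I']<2/q\tag{2.7}$$

for every $\sigma$ beginning with $w^0$. By the induction hypothesis, $w^0$ can be continued within $I'$ to a word $\sigma^1$ with oscillation probability at least $h/q$.

For $\sigma^1$, every integer in (2.6) belongs to $I'$. By our supposition and (2.7), with probability greater than $2/q$ the sequence $Z^k(\sigma^1)$ is outside $I'$ at step $K$ and is eventually constant inside $I'$. This event is disjoint from oscillation. Hence the sequence changes after step $K$ with probability greater than $(h+2)/q$.

The same bound holds for a change between step $K$ and some finite later step. By stability, $\sigma^1$ therefore has a prefix $w'$, longer than $w$, such that

$$\Pr[Z^k(\sigma)\text{ is not constant for }k\ge K]\ge(h+1)/q\tag{2.8}$$

for every $\sigma$ beginning with $w'$.

Perform this extension successively for $K=1,2,\dots$. The resulting infinite word satisfies (2.8) for every $K$. The events in (2.8) decrease to the event of oscillation, so the claim holds for $h+1$. □

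**THEOREM 2.5.** *Assume that* (2.3) *fails, let $n\ge3$ and $m\ge1$, and consider problems whose functions belong to $C^M$. For every local method and every $\varepsilon>0$ the following hold.*

(i) *If the method signals with probability at most $\gamma$ on every primal feasible problem, then it signals with probability at most $\gamma$ on some primal infeasible problem.*

(ii) *The same is true with "dual" in place of "primal."*

(iii) *There is a problem having an optimal solution for which the probability that $|Y^k-p^*|<1/2$ for all large $k$ is less than $\varepsilon$.*

(iv) *There is a problem with a nonempty compact feasible set for which the probability that $Y^k$ converges to an optimal solution is less than $\varepsilon$.*

*In* (iii) *and* (iv) *one may take $c(x)=x_2$ and a single nonconstant constraint function, which is Lipschitz and has a Lipschitz gradient.*

*Proof.* Put $a_2=\dots=a_m=1$. In each part we find a word $\sigma$ for which the bound holds when $\omega$ is random. By averaging, it then holds for some fixed $\omega$.

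(i) Use the alphabet $\{0,1\}$ and the sets

$$C_w=\Big[\sum_iw_i,\infty\Big)\times[0,1]^{n-2}.$$

Let $c=0$ and $a_1=-g$. The problem is feasible exactly when $\sigma$ contains finitely many ones. Let $E_j$ be the event that $Y^k<1/j$ for some $k\ge j$. These events decrease to the event that the method does not signal.

We build $\sigma$ in stages. At stage $j$, continue the current word by zeros. This gives feasible problems, so $E_j$ has probability at least $1-\gamma$. Restrict $k$ to a sufficiently long finite range and apply Lemma 2.3. We obtain a prefix, extending the current word, all of whose continuations satisfy $\Pr[E_j]\ge1-\gamma-1/j$. Append a one and go to the next stage. The final word has infinitely many ones and satisfies $\Pr[\bigcap_jE_j]\ge1-\gamma$.

(ii) Use the same sets, with $c=g$ and $a_1=1$. Then (2.2) is solvable exactly when $g$ attains its infimum. The point $z^j=(j,0,\dots,0,t_\omega)$ belongs to $P_j$, so

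$$0\le g(z^j)=(g-g_j)(z^j)\le2^{-j}\big(1+M_1(j+1)\big)\to0.$$

Thus $\inf g=0$, and the problem is dual feasible exactly when $\sigma$ contains finitely many ones. The argument for (i) now applies.

For the remaining parts choose an integer $q\ge5$ with $4/q\le\varepsilon$. Use the alphabet $\{1,\dots,N\}$ with $N=q^q$, and let $c(x)=x_2$ and $a_1=-g$. We describe $C_w$ for $n=3$. For larger $n$, take its product with $[0,1]^{n-3}$.

(iii) Let

$$C_w=\{(x_1,x_2)\ge0:\ x_2\ge w_j-x_1/j\ \text{ for each letter }w_j\text{ of }w\}.\tag{2.9}$$

Letting $j\to\infty$ shows that every feasible point satisfies $x_2\ge\limsup\sigma_j$. Choose $j_0$ such that $\sigma_j\le\limsup_i\sigma_i$ for all $j>j_0$. Then $(Nj_0,\limsup\sigma_j)\in C_\sigma$. Hence $p^*=\limsup\sigma_j$, and it is attained. Apply Lemma 2.4 to the integer nearest to $Y^k$.

(iv) Let $\mu_l$ and $\nu_l$ be the numbers of letters of $w$ that are greater than $l$ and less than $l$, respectively. For $1\le s\le N$ put

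$$h_w(s)=\sum_{l=1}^N\Big(2^{-\mu_l}\big((s-l)^+-N\big)+2^{-\nu_l}\big((l-s)^+-N\big)\Big).$$

This function is convex and piecewise linear. Every term is negative, so $h_w$ does not decrease when $w$ is extended. Let

$$C_w=\{(x_1,x_2):\ 1\le x_1\le N,\ h_w(x_1)\le x_2\le0\}.$$

The feasible set is nonempty and compact. Along the prefixes of $\sigma$, the coefficient of $(s-l)^+$ has a positive limit exactly when $l\ge\limsup\sigma_j$. The coefficient of $(l-s)^+$ has a positive limit exactly when $l\le\liminf\sigma_j$. Therefore the first coordinates of the optimal solutions form the interval (2.6).

Let $Z^1$ be an integer nearest to the first coordinate $Y^1_1$. For $k>1$, put $Z^k=Z^{k-1}$ if $|Y^k_1-Z^{k-1}|\le3/4$, and otherwise let $Z^k$ be an integer nearest to $Y^k_1$. This family is stable by Lemma 2.3.

If $Y^k_1$ converges, its terms eventually differ by less than $1/4$, after which $Z^k$ changes at most once. The final value is within $3/4$ of the limit. Since (2.6) has integer endpoints, it contains the final value whenever it contains the limit. Lemma 2.4 completes the proof. □

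### 2.2. The faithfully convex case.

A convex function is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. Affine functions, strictly convex functions, and real-analytic convex functions are examples.

We use two standard properties of finite convex functions [18, section 8]. A function that is constant on a line is constant on each parallel line. A function with a nonempty bounded sublevel set is *coercive*, meaning that it tends to $+\infty$ at infinity.

Put $f_0=c$ and $f_i=-a_i$. For $J\subseteq\{1,\dots,m\}$ define

$$G_J(x)=\max\big(\{0\}\cup\{f_i(x):i\in J\}\big),\qquad G=G_{\{1,\dots,m\}}.$$

Call a number or vector *available* if a finite-precision method can approximate it to any requested accuracy. Call a function available if its values at available points are available and a Lipschitz constant can be computed on each cube. A statement can be *confirmed* if some search terminates exactly when the statement is true. For example, a strict inequality between available numbers can be confirmed.

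The $f_i$ are available, since the values at the center and vertices of a cube bound a convex function on that cube and so give a Lipschitz constant on a smaller one. Their gradients at rational points are available, since one-sided difference quotients bracket each partial derivative. By grid search, the minimum of an available function over a cube or its boundary is available.

It follows that the statements below hold for an available convex function $f$ and any available function $h$.

(F1) Coercivity of $f$ can be confirmed, because it is equivalent to

$$\min_{\|x\|_\infty=\rho}f(x)>f(0)\quad\text{for some integer }\rho\ge1.\tag{2.10}$$

Convexity then gives an explicit linear growth bound. Hence we can compute a cube $Q$ containing $\{f\le\max(0,f(0))\}$, and $\min f$ is available.

(F2) If $f$ is coercive, the statement "$h<0$ on $\{f\le0\}$" can be confirmed. It is equivalent to $\min_Q\max(f,-h)>0$.

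(F3) If $\{f\le0\}$ is a single point, that point is available. Apply (F2) to $h(x)=\|x-v\|-\delta$, searching over rational $v$.

A function on a zero-dimensional space is counted as coercive. Searches are always interleaved, so a search that does not terminate delays no other search indefinitely. Between updates, a method repeats its last output.

**LEMMA 2.6.** *Suppose that $F\neq\emptyset$ and that a method can enumerate available feasible points forming a dense subset of $F$. Then it can generate numbers converging to $p^*\in[-\infty,\infty)$, and points converging to the optimal solution of least Euclidean norm whenever an optimal solution exists.*

*Proof.* We use Tikhonov regularization. For $l=1,2,\dots$ put $c_l(x)=c(x)+\|x\|^2/l$. Search the dense set for a point $x^l$ such that

$$\min_x\ \max\{G(x),\ c_l(x)-c_l(x^l)+l^{-2}\}>0.$$

The function being minimized is convex and coercive, so (F1) allows this inequality to be confirmed. It is equivalent to $c_l(x^l)<\min_Fc_l+l^{-2}$, so the search terminates. For each $x\in F$,

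$$c(x^l)+\|x^l\|^2/l\le c(x)+\|x\|^2/l+l^{-2}.$$

Since $c(x^l)\ge p^*$, it follows that $c(x^l)\to p^*$. If $x^*$ is the optimal solution of least norm, it also follows that $\|x^l\|^2\le\|x^*\|^2+1/l$. Every cluster point is then optimal with norm at most $\|x^*\|$, so $x^l\to x^*$. Output $x^l$ and $c(x^l)$ to accuracy $1/l$. □

**THEOREM 2.7.** *There is a finite-precision method with the following properties on every problem* (2.1) *in which $-a_1,\dots,-a_m$ are faithfully convex.*

(i) *It emits verdicts on primal feasibility that are correct from some step on.*

(ii) *If the problem is feasible, it emits numbers converging to $p^*$. If an optimal solution exists, it emits points converging to the optimal solution of least norm.*

(iii) *If $c$ is also faithfully convex, it emits verdicts on dual feasibility that are correct from some step on.*

*Proof.* For each $J\subseteq\{1,\dots,m\}$, write $J_0=J\cup\{0\}$ and define

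$$\begin{aligned}W_J&=\operatorname{span}\{\nabla f_i(x):\ i\in J,\ x\in R^n\},\\ V_J&=\operatorname{span}\{\nabla f_i(x)-\nabla f_i(0):\ i\in J_0,\ x\in R^n\},\\ \Lambda_J&=\Big\{y\in R^{J_0}:\ \sum_{i\in J_0}y_i\nabla f_i(0)\in V_J\Big\}.\end{aligned}$$

By continuity of the gradients, rational $x$ suffice in the first two definitions. The space $\Lambda_J^\perp$ is spanned by the vectors $(\nabla f_i(0)^Td)_{i\in J_0}$, where $d$ runs through a basis of $V_J^\perp$.

Linear independence of available vectors can be confirmed from their Gram determinant. For each of $W_J$, $V_J$, and $\Lambda_J^\perp$, the method keeps a list of generators confirmed to be independent and searches forever for one more. Whenever a list grows, every computation depending on it is restarted.

The lists for $W_J$ and $V_J$ become bases after finitely many changes. The same then happens for $\Lambda_J^\perp$. After the last restart, bases of these spaces and of their orthogonal complements are available. Since the theorem concerns only eventual behavior, we may assume that this point has been reached.

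First we treat primal feasibility. Say that $J$ *passes* if

- (P1) $G_J$ is coercive on $W_J$;
- (P2) the minimum of $G_J$ on $W_J$ is zero;
- (P3) there is $v\in W_J^\perp$, with rational coordinates in the chosen basis, such that $f_i(z+v)<0$ for every $i\in\{1,\dots,m\}\setminus J$ and every zero $z$ of $G_J$ in $W_J$.

By (F1), condition (P1) can be confirmed. Once it is, (P3) and the negation of (P2) can be confirmed by (F2) and (F1). The method regards $J$ as passing when (P1) and (P3) have been confirmed and (P2) has not been refuted. This opinion is eventually correct for all $J$. The method declares the problem feasible while some $J$ is regarded as passing.

If $J$ passes, then the point $z+v$ in (P3) is feasible, because $G_J$ is constant in the directions of $W_J^\perp$. Conversely, suppose that $F\ne\emptyset$, and let

$$J^*=\{i\ge1:\ f_i=0\text{ on }F\}.$$

Averaging feasible points gives $\bar x\in F$ with $f_i(\bar x)<0$ for every constraint outside $J^*$. If $G_{J^*}(x)=0$, then an initial piece of the segment from $\bar x$ to $x$ is feasible. Each $f_i$ with $i\in J^*$ vanishes on this piece, and by faithful convexity on the whole line. It is therefore constant on all parallel lines, which gives $x-\bar x\in W_{J^*}^\perp$. We conclude that

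$$\{x:G_{J^*}(x)=0\}=\bar x+W_{J^*}^\perp.\tag{2.11}$$

This set meets $W_{J^*}$ in exactly one point $z$, so (P1) and (P2) hold. Condition (P3) holds with $v$ close to $\bar x-z$. Thus $J^*$ passes, and (i) is proved.

By (P3), every passing set contains $J^*$. The method works with a smallest set currently regarded as passing and restarts the following computation when that set changes. Eventually the set is $J^*$, and then $z$ is available by (F3).

The method enumerates the points $z+v$, where $v\in W_{J^*}^\perp$ has rational coordinates and all constraints outside $J^*$ are confirmed to hold strictly. These points are feasible. They are dense in $F$ by (2.11), since moving any feasible point slightly toward $\bar x$ makes those constraints strict. Lemma 2.6 gives (ii).

Finally, let $c$ be faithfully convex, and write $L_y=\sum_{i\in J_0}y_if_i$. We claim that (2.2) is solvable if and only if

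$$L_y\text{ is coercive on }V_J\ \text{ for some }J\text{ and some }y\in\Lambda_J\text{ with }y>0.\tag{2.12}$$

If $y\in\Lambda_J$, all gradients of $L_y$ lie in $V_J$. Hence, under (2.12), the gradient vanishes at a minimizer of $L_y$ over $V_J$. Division by $y_0$ gives (2.2).

Conversely, let $(\hat x,y)$ solve (2.2), let $J$ be the support of $y$, and put $y_0=1$. The equation $\nabla L_y(\hat x)=0$ gives $y\in\Lambda_J$, so $L_y$ is constant in the directions of $V_J^\perp$. If $x$ is another minimizer of $L_y$, each $f_i$ with $i\in J_0$ is affine on the segment $[\hat x,x]$, and hence on its line. After subtracting a linear function, $f_i$ is constant on that line and on its parallels. Thus its derivative in the direction $x-\hat x$ is the same everywhere, and $x-\hat x\in V_J^\perp$. It follows that $L_y$ has a unique minimizer on $V_J$ and is coercive there. This proves the claim.

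By (2.10), condition (2.12) is open in $y\in\Lambda_J$. It can therefore be confirmed by searching over $y$ with rational coordinates in the chosen basis. The method declares dual infeasibility until this search succeeds, which proves (iii). □

*Proof of Theorem* 2.1. If (a) fails, Theorem 2.5 rules out (b)–(e), even for local methods. Suppose that (a) holds and that a convex $C^M$ function is affine on a segment. Restrict it to the line and subtract that affine function. The result is a $C^M$ function vanishing on an interval, so it vanishes identically. Hence all convex $C^M$ functions are faithfully convex, and Theorem 2.7 gives (b)–(e) with a finite-precision method. □

## 3. Applications.

We now show that the obstruction survives two stronger forms of access to the problem, and that three is the smallest dimension in which (d) and (e) can fail for local methods.

### 3.1. Methods that solve subproblems exactly.

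The feasible sets in Theorem 2.5(iii) and (iv) are the sets of minimizers of $g$. Those statements therefore apply to simple bilevel optimization, with a linear outer objective and a smooth inner objective whose minimum is known to be zero. Many methods for such problems solve subproblems exactly and so are not local. The following corollary covers them when their iterates depend continuously on the data.

**COROLLARY 3.1.** *Let $n\ge3$, $m=1$, and $c(x)=x_2$. Suppose that a deterministic procedure assigns a sequence $x^k$ to every concave $C^\infty$ function $a_1$ with a nonempty compact feasible set. If each $x^k$ is continuous in $a_1$ for uniform convergence on bounded sets, then for some such $a_1$ the sequence does not converge to an optimal solution.*

*Proof.* Use the problems from the proof of Theorem 2.5(iv), with a Gevrey class, $q=5$, and a fixed $\omega$. By Lemma 2.2, $x^k$ is a continuous function of $\sigma$ on a compact product space. It is therefore within $1/k$ of a function depending on finitely many letters. These approximations form a stable deterministic family. The proof of Theorem 2.5(iv) gives a word for which they converge to an optimal solution with probability less than $4/5$, and hence not at all. The same is true of $x^k$. □

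Examples include the proximal method of multipliers and penalty methods with a Tikhonov term, for any parameter sequences fixed in advance. In both, each iterate minimizes a strongly convex function that depends continuously on the data and the preceding iterate. The failure is not caused by a duality gap, since a problem with a nonempty compact feasible set has none [18, Theorem 30.4].

### 3.2. A problem that no program solves.

The hard problem in Theorem 2.5 depends on the method. For deterministic computer programs one problem suffices, even if the program is written for that problem and has its full description.

**THEOREM 3.2.** *There is a problem* (2.1) *with $n=3$, $m=1$, and $c(x)=x_2$ such that $a_1$ is $C^\infty$ and computable together with all its derivatives, $p^*\in[0,1]$, and $p^*$ is not the limit of any computable sequence of rationals.*

*Proof.* Zheng and Weihrauch [23] showed that the upper limits of computable rational sequences form a strictly larger class of real numbers than their limits. After translation and truncation, we obtain a computable sequence of rationals $\sigma_j\in[0,1]$ whose upper limit is not the limit of a computable rational sequence.

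Apply Lemma 2.2 to the sets (2.9), with $\omega=0$, and put $a_1=-g$. Every feasible point has $x_2\ge\limsup\sigma_j$. Also $(l,\sup_{j>l}\sigma_j)\in C_\sigma$ for every integer $l\ge1$. Hence $p^*=\limsup\sigma_j$.

It remains to make the construction effective. Take $M_k=(k!)^3$ and $M'_k=(k!)^2$, which satisfy (2.4). Let $u$ be the normalized function $\exp(-1/s-1/(1-s))$ on $(0,1)$, extended by zero. Use rational inequalities, boxes, and scale factors.

The functions $\phi$, $\psi_j$, and $\beta_j$ are obtained from $u$ by affine substitutions, products, integration, and geometrically convergent sums. They are therefore computable with all their derivatives, and the chain and Leibniz rules give computable constants $A,B$ for them and for $(1-\beta_j)\psi_{j+1}$.

The support of $\beta_j$ lies in a known finite union of compact rational boxes missing $P_j$. The least eigenvalue of $\nabla^2g_j$ on this union is positive and computable. Thus a suitable rational $\varepsilon_j$ in (2.5) can be computed. The bound $\|g-g_j\|_M\le2^{-j}$ now shows that $g$ and its derivatives are computable. □

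By Theorem 2.7, there is no such example with computable real-analytic functions.

### 3.3. Problems in two variables.

In the plane, exact function values are enough for convergence.

**THEOREM 3.3.** *For $n=2$ there is a deterministic local method that converges to an optimal solution of every problem* (2.1) *that has one.*

*Proof.* Exact values decide whether a rational point is feasible. The method searches for three affinely independent feasible rational points. If it finds them, the feasible rational points are dense in $F$, and it switches to Lemma 2.6. Otherwise $F$ lies in a line, and the following procedure, which runs during the search, continues forever.

Enumerate the hypotheses

$$\text{“}F\cap[-\rho,\rho]^2\text{ meets both }\{x_i=v\}\text{ and }\{x_i=v'\}\text{,”}$$

where $i\in\{1,2\}$, $\rho$ is a positive integer, and $v<v'$ are rationals in $[-\rho,\rho]$. A false hypothesis can be refuted, because $G$ then has a positive minimum on one of two segments. Let $h$ be the index of the first hypothesis not yet refuted. Whenever $h$ changes, the method first finds and outputs a rational point with $G<1/h$. It then generates candidates under hypothesis $h$ and outputs those that satisfy $G<1/h$.

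Suppose that hypothesis $h$ is true. The two intersection points are unique and hence available by (F3). They give an available parametrization $x(s)$ of the line containing $F$, with $x(0)\in F$. The feasible parameters form a closed interval with endpoints $\alpha\le0\le\beta$, possibly infinite. By confirming $G(x(s))>0$ at rational $s$, we obtain bounds $\alpha^l\uparrow\alpha$ and $\beta^l\downarrow\beta$ in the extended reals.

The minimizer $s^l$ of $c(x(s))+s^2/l$ is available by (F1) and (F3). If $c(x(s))$ attains its minimum on $R$, then $s^l$ converges to a minimizer. Otherwise $c(x(s))$ is strictly monotone and $s^l$ tends to infinity in the direction of descent. In that case the corresponding endpoint of the feasible interval is finite, because an optimal solution exists. In both cases, the projection of $s^l$ onto $[\alpha^l,\beta^l]$ converges to an optimal parameter. The $l$th candidate is the corresponding point, computed to accuracy $1/l$.

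If $F$ has more than one point, then $h$ settles on a true hypothesis. The candidates converge to an optimal solution, so they eventually satisfy $G<1/h$ and are output. If $F$ is a single point, then every hypothesis is false and $h\to\infty$. Thus $G\to0$ along the outputs. Since $G$ is coercive, they converge to the only feasible point. □
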